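# Algorithms and Hardness for Softmax Training with Unbounded Weights and Any Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

One step of stochastic gradient descent (SGD) on a softmax layer with $n$ classes changes all $n$ weight vectors. Vincent, de Brébisson and Bouthillier [NeurIPS 2015] showed how to perform such dense updates implicitly for spherical losses, a family that excludes the softmax. Recent algorithms evaluate a softmax quickly in constant dimension $d$, however large the weights are, but they require the weights to stay fixed.

Can training be as fast as evaluation? We show that the answer depends on the learning rate $\eta$. For all constants $d\ge2$ and $\delta>0$, we give a deterministic algorithm that follows SGD in amortized time $\tilde O(n^\delta(n^{1-1/\lfloor d/2\rfloor}+\eta))$ per step. Its dependence on the size of the weights and on the inverse precision is polylogarithmic. The same data structure trains an attention layer with $n$ learned keys and values.

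We also show that the term $\eta$ is necessary. Under the Strong Exponential Time Hypothesis ($\mathsf{SETH}$), a step requires $\min(\eta,n)^{1-o(1)}$ time already in dimension three. This determines the optimal exponent for $d=3$. For every constant $d\ge3$, it shows that truly sublinear training with $\eta=n^\gamma$ is possible exactly when $\gamma<1$.

## 1 Introduction

A neural classifier or language model usually ends in a softmax layer, which keeps one weight vector per class. When the classes are the words of a vocabulary or the items of a catalog, this layer can dominate the cost of training. Every class receives positive probability, so every example changes every weight vector.

Let $W=(w_1,\dots,w_n)$ be the weights, with $w_j\in\mathbb R^d$. On input $x$, class $j$ has *logit* $x\cdot w_j$ and probability $p_j=e^{x\cdot w_j}/Z$, where $Z=\sum_i e^{x\cdot w_i}$.

**Definition 1.1 (SGD Step).** An example consists of an input $x$ with $\|x\|\le1$ and a label $y\in[n]$. Its *loss* is $-\log p_y$, and the gradient passed to earlier layers is $\sum_jp_jw_j-w_y$. The step with learning rate $\eta$ sets
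$$w_j\leftarrow w_j-\eta\,(p_j-\mathbf 1[j=y])\,x\qquad\text{for all }j\in[n].$$

The condition $\|x\|\le1$ is a choice of units. Inputs of norm $R$ at temperature $\tau$ reduce to this case with learning rate $\eta R^2/\tau^2$. Thus a large $\eta$ also describes training at low temperature or on unnormalized features. Biases cost one more coordinate.

Every implementation of SGD rounds, so we allow a small error in each step.

**Definition 1.2 (Softmax Training $\mathsf{SGD}(n,d,B,\eta,\varepsilon)$).** We are given a horizon $T$ and initial weights $W^0$ with $\|w_j\|\le B$. Examples arrive online and may depend on earlier answers. For each one, we must report its loss and gradient. The answers are correct if there are $W^1,\dots,W^T$ such that, for every $t$:

- each vector of $W^t$ is within $\varepsilon$ of the result of the $t$-th step applied to $W^{t-1}$, and
- the $t$-th answers are within $\varepsilon$ of their values at $W^{t-1}$.

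The standard algorithm uses $\Theta(nd)$ operations per step, although a step reads and reports only $O(d)$ numbers. For squared error and other spherical losses, [VBB15] remove the dependence on $n$ by storing $W$ in factored form. This works because the dense part of the update is linear in $W$. As they point out, their method does not cover the softmax.

Replacing the exponential by one low-degree polynomial requires small logits. Moreover, composing $T$ polynomial updates produces a degree exponential in $T$.

*Question 1: Can SGD on the true softmax be followed in sublinear time per step, with no restriction on the weights?*

When the weights are frozen, large logits are not an obstacle in constant dimension. Evaluating a softmax on $n$ inputs is an attention computation, which takes truly subquadratic time for constant $d$ [GHSXY26] and near-linear time for $d\le3$ [HC26]. These algorithms preprocess the vectors that SGD changes at every step.

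*Question 2: Is training a softmax layer ever harder than evaluating it?*

We answer both questions affirmatively, the second under $\mathsf{SETH}$. Throughout, $\tilde O$ hides factors polynomial in $\log(nBT/\varepsilon)$, whose degree may depend on $d$ and $\delta$.

**Theorem 1.3.** *Let $d\ge2$ and $\delta>0$ be constants. There is a deterministic algorithm for $T$ steps of $\mathsf{SGD}(n,d,B,\eta,\varepsilon)$ with total running time*
$$\tilde O\Big(n^{1+\delta}+T\,n^{\delta}\big(n^{1-1/\lfloor d/2\rfloor}+\eta\big)\Big).$$

The exponent $1-1/\lfloor d/2\rfloor$ is the best known for near-linear space, even if the weights are frozen and we only want the largest logit [Mat92, MS93]. For $\eta\le4$, the algorithm also stays close to the infinite-precision trajectory for the whole run (Corollary 4.1). It extends to attention layers whose keys and values are trained (Corollary 4.2).

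**Hardness in Dimension Three.** The running time in Theorem 1.3 is polylogarithmic in $B$ and $1/\varepsilon$, but linear in $\eta$. We show that this dependence is optimal.

**Theorem 1.4 (Informal Theorem 5.3).** *Let $\eta=n^\gamma$ for a constant $\gamma>0$. Under $\mathsf{SETH}$, $\mathsf{SGD}(n,3,\mathrm{poly}(n),\eta,1/\mathrm{poly}(n))$ requires $\min(\eta,n)^{1-o(1)}$ amortized time per step, even after polynomial preprocessing.*

Since evaluation is easy for $d=3$, this hardness comes from the training dynamics. The restriction to small dimension is also needed, by a short reduction from maximum inner product. Table 1 collects the bounds.

| $d$ | Upper bound | Lower bound | Standard algorithm |
|---|---|---|---|
| $2$ | $1+\eta$ (Theorem 1.3) | $1$ | $n$ |
| $3$ | $1+\eta$ (Theorem 1.3) | $1+\eta$ (Theorem 5.3) | $n$ |
| constant, at least $4$ | $n^{1-1/\lfloor d/2\rfloor}+\eta$ (Theorem 1.3) | $1+\eta$ (Theorem 5.3) | $n$ |
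| $2^{\Theta(\log^*n)}$ | $n$ | $n$ (Theorem 5.4) | $n$ |

*Table 1: Amortized time per step for $\eta\le n$ and $B,1/\varepsilon=\mathrm{poly}(n)$. Factors $n^{\pm\delta}$, for arbitrarily small $\delta>0$, are omitted. The lower bounds assume $\mathsf{SETH}$.*

### 1.1 Technical Overview

Apart from the label, a step moves every class by the same analytic map $w\mapsto w-\eta x\,e^{x\cdot w}/Z$. Consider a group of classes whose logits differ by $O(1)$ on each of many inputs. We show that the composition of all these maps is close to a polynomial of logarithmic degree on the group, as long as the group travels only a constant distance. The degree does not grow with each composition. It therefore suffices to update polylogarithmically many representatives of the group and to recover the other classes by interpolation when needed.

Large weights may be far apart, so we cannot form groups by distance. Instead, consider a simplex that lies below the hyperplane of the largest logit. The gap to the largest logit is then a nonnegative combination of barycentric coordinates. If we group the points by rounding these coordinates multiplicatively, each group has either nearly equal logits or negligible probability. A shallow partition tree covers all classes by about $n^{1-1/\lfloor d/2\rfloor}$ such simplices.

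The tree must survive the motion of its points. We build it on old copies of the weights and refresh a copy when its class has moved by a constant. Since probabilities sum to one, all classes together move by $O(\eta)$ per step. This gives the term $\eta$.

**Turning SGD into a Parallel Computer.** One step can move about $\eta$ classes by a constant each. We treat these classes as registers that all execute the same instruction. Two instructions approximate the chaotic map $z\mapsto z^2-6$, and we encode a Boolean vector in the signs of an orbit. With $O(\log^2n)$ steps, we test one query vector for orthogonality against all registers at once.

**Outline.** Section 3 builds the data structure, and Section 4 applies it to training. Section 5 proves the lower bounds.

### 1.2 Related Work

**Training with Many Classes.** Hierarchical softmax [MB05], importance sampling [BS08] and noise-contrastive estimation [MT12] change the model or the gradient. Fagan and Iyengar [FI18] optimize the true likelihood through a reformulation whose steps are cheap, but whose iterates differ from those of SGD. Other methods obtain sublinear updates from sparse activations [SYZ21] or sparse memory accesses [RHH+16]. The closest work to ours is [VBB15], which preserves the dense update but restricts the loss.

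**Evaluating a Softmax.** Alman and Song [AS23] give fast attention for small entries. Gupta, Huang, Saha, Xu and Ye [GHSXY26] handle large entries in constant dimension. They discard logits far below the maximum, approximate the remaining exponentials by polynomials, and sum them by range searching. Our evaluation step uses these ideas. Our lower bounds use their device of an extra token that reveals the normalizer, and their reduction from maximum inner product. Huang and Chen [HC26] reach the best known exponent for batch maximum inner product in every constant dimension, and Mausberg [Mau26] obtains almost-linear time for $d\le3$. All of these results concern fixed keys.

**Geometric and Numerical Tools.** We use shallow partitions [Mat92], maintained as in [AM95, BS80]. Our rounding within simplices is related to the analysis of Hilbert geometries through flags [VW21]. The representatives are barycentric spanners [AK08], nested as in recursive skeletonization [MR05]. Here they carry postponed nonlinear updates as well as sums.

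**Hardness of Gradient Methods.** Fine-grained hardness of computing a gradient is known in growing dimension [BIS17], and online gradient descent in high dimension can encode polynomial-space computation [CRW19]. Our reduction draws on the symbolic dynamics of quadratic maps [Dev89] and on the idea of computing with low-dimensional dynamical systems [Moo90].

## 2 Preliminaries

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, and for the operator norm of a linear map. We assume $B\ge1\ge\varepsilon$ and $0\le\eta\le\mathrm{poly}(n)$. Inputs are fixed-point numbers with $O(\log(nBT/\varepsilon))$ bits, and running times refer to the word RAM.

We use two standard facts, in which the constants depend only on $d$.

**Lemma 2.1 ([Mat95]).** *Given $m$ points in $\mathbb R^d$ and $r\ge2$, one can deterministically find a $(1/r)$-approximation of size $r^{O(1)}$ in $mr^{O(1)}$ operations. This is a subset whose fraction in every halfspace is within $1/r$ of that of the whole set.*

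**Lemma 2.2 ([McM70, Cla88]).** *A polytope in $\mathbb R^d$ defined by $f$ inequalities has a triangulation into $O(f^{\lfloor d/2\rfloor})$ simplices spanned by its vertices. It can be computed in $f^{O(1)}$ operations.*

**Fine-grained Complexity Hypotheses.** $\mathsf{SETH}$ [IP01] asserts that no $\delta>0$ allows $k$-SAT on $n$ variables to be solved in randomized time $O(2^{(1-\delta)n})$ for all $k$. We use two consequences.

Given two sets of $M$ Boolean vectors, $\mathsf{OV}$ asks whether a vector from the first set is orthogonal to one from the second. Given two sets of $M$ integer vectors, $\mathsf{Max\text{-}IP}$ asks for the largest inner product across the sets.

**Theorem 2.3 ([Wil05, Che18]).** *Assume $\mathsf{SETH}$. For each $\delta>0$ there is a constant $C$ such that neither of the following can be solved in $O(M^{2-\delta})$ time: $\mathsf{OV}$ in dimension $C\log M$, and $\mathsf{Max\text{-}IP}$ in dimension $C^{\log^*M}$ with $O(\log M)$-bit entries.*

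## 3 Fast Training for Constant Dimension

We solve a more general data structure problem.

**Definition 3.1 (Softmax Memory).** A softmax memory stores $w_1,\dots,w_n\in\mathbb R^d$, initially of norm at most $B$. It supports the following operations, where $\|x\|\le1$.

- $\mathrm{Read}(x)$ returns $\log Z$, $\sum_jp_jw_j$ and $\sum_jp_jw_jw_j^\top$.
- $\mathrm{Write}(x,A)$ sets $w_j\leftarrow w_j+p_jA(w_j)$ for all $j$. Here $A(w)=Gw+b$ is affine, and we are promised that $\|G\|\le\eta$ and $\|A(w_j)\|\le\eta$ for all $j$.
- $\mathrm{Add}(j,b)$, where $\|b\|\le\eta$, adds $b$ to $w_j$ and returns $w_j$.

Accuracy $\varepsilon$ is defined as in Definition 1.2, one operation at a time. The promise must hold for all states consistent with the answers so far. For SGD, the map $A$ is constant and the promise is automatic.

**Theorem 3.2.** *For $1\le\eta\le n$, any $T$ operations on a softmax memory can be performed deterministically to accuracy $\varepsilon$ within the time bound of Theorem 1.3.*

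We fix the following parameters.

- Let $k=\lfloor d/2\rfloor$ and $r=\lceil n^{1/h}\rceil$, where $h$ is a large constant. We may assume $r\ge3$.
- Let $\Delta_0$ be a simplex with integer vertices that contains the ball of radius $B+T(\eta+1)$ about the origin and has comparable diameter.
- Let $N$ be an integer equal to a large constant times $nBT/\varepsilon$. In particular, $\Delta_0$ has diameter at most $N/2$.
- Let $L=\lceil15\log N\rceil$.
- Let $g=O(\log N)$ be a precision parameter, fixed in Lemma 3.9, that exceeds the input precision. Let $K=\binom{g+d}{d}$.

### 3.1 Warm-up: One Group

Suppose a group of points is moved by one analytic map. We show that a few of the points determine the images of the rest, and that they can be chosen before the map is known.

**Lemma 3.3.** *Given points $z_j\in\mathbb R^d$, $j\in U$, with $\tilde O(1)$-bit coordinates, one can compute in $\tilde O(|U|)$ time a* skeleton *$S\subseteq U$ with $|S|\le K$ and coefficients $\alpha_{js}\in[-2,2]$. The coefficients are multiples of $2^{-g}$, satisfy $\alpha_{js}=\mathbf 1[j=s]$ for $j\in S$, and have the following property.*

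*Let $\nu$ be any norm on $\mathbb C^d$, and let $a$ satisfy $\nu(z_j-a)\le1$ for all $j$. If an entire vector-valued function $f$ satisfies $\|f(\omega)\|\le M$ whenever $\nu(\omega-a)\le2$, then*
$$\Big\|f(z_j)-\sum_{s\in S}\alpha_{js}f(z_s)\Big\|\le4KM2^{-g}\qquad\text{for all }j\in U.$$

*Proof.* Map each point to its vector of $K$ monomials of degree at most $g$. Choose a basis of their span from among these vectors, and express the others in it using exact arithmetic. While some coefficient exceeds $2$ in absolute value, exchange the two vectors involved. Each exchange at least doubles the volume spanned by the basis. Squared volumes are $\tilde O(1)$-bit rationals, so there are $\tilde O(1)$ exchanges. The final coefficients reproduce every polynomial of degree at most $g$. Round them to multiples of $2^{-g}$.

Apply Cauchy's estimate to $t\mapsto f(a+t(z_j-a))$ on $|t|\le2$. It shows that the degree-$g$ Taylor polynomial of $f$ at $a$ has error at most $M2^{-g}$ at each $z_j$. The unrounded coefficients therefore give error at most $(1+2K)M2^{-g}$. Rounding adds at most $KM2^{-g}$. ∎

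### 3.2 Algorithm for a Softmax Memory

**Step 1: Grouping the Classes.** Each class has an *anchor* $a_j\in\Delta_0$, which is an old copy of its weight vector with $\tilde O(1)$-bit coordinates. This step concerns only the anchors.

The next lemma is a weak form of the shallow partition theorem of [Mat92]. We include its reweighting proof to account for degenerate inputs and bit lengths.

**Lemma 3.4.** *Let $P\subset\Delta_0$ be a multiset of $m>r$ anchors. In $\tilde O(mr^{O(1)})$ time, one can partition $P$ into at most $r$ groups of size at most $\lceil m/r\rceil$ and enclose each group in a simplex within $\Delta_0$. Every open halfspace containing at most $m/r$ points of $P$ meets $O(r^{1-1/k}\log^2r)$ of these simplices.*

*Proof.* Let $s=\lceil m/r\rceil$, and let $R$ be a $(1/r)$-approximation of $P$. Enumerate the $r^{O(1)}$ sets $R'=R\setminus H$, with $H$ an open halfspace, that satisfy $|R'|\ge(1-2/r)|R|$. Write each $\mathrm{conv}(R')$ as an intersection of $r^{O(1)}$ closed halfspaces, and put their complements in a family $Q$. Each member of $Q$ contains at most $3s$ points of $P$.

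If $H$ contains at most $m/r$ points of $P$, then $R\setminus H$ was enumerated, and its convex hull is disjoint from $H$. By Helly's theorem, $H$ is covered by at most $d$ members of $Q$. It thus suffices to prove the bound for members of $Q$.

Give each member weight one. We extract groups of $s$ points in turn, each time doubling the weights of the members that meet the new simplex. Suppose that at least $is$ and fewer than $(i+1)s$ points remain, where $1\le i\le r$. Set $t=ci^{1/k}/\log r$ for a small constant $c$.

Suppose first that $t\ge1$. Call a point of $\mathbb R^d$ *heavy* if the members containing it carry more than a $1/t$ fraction of the weight. The arrangement of $Q$ has $r^{O(1)}$ faces, so greedy set cover finds $O(t\log r)$ members that cover all heavy points. Remove these halfspaces from $\Delta_0$ and triangulate the remaining polytope by Lemma 2.2. For small enough $c$, we removed at most $is/2$ points and created at most $i/2$ simplices. Some simplex therefore contains $s$ remaining points, which form the next group.

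A halfspace that meets this simplex contains one of its vertices, and no vertex is heavy. Hence the total weight grows by a factor of at most $1+(d+1)/t$. If $t<1$, we use $\Delta_0$ as the simplex, and the same bound holds. We also use $\Delta_0$ for the last, incomplete group.

The final weight is at most
$$2|Q|\exp\Big(O(\log r)\sum_{i\le r}i^{-1/k}\Big)=\exp\big(O(r^{1-1/k}\log^2r)\big).$$
A member that meets $\chi$ simplices has weight $2^\chi$, which proves the bound. Every halfspace and vertex is obtained from a constant number of anchors and vertices of $\Delta_0$ by linear algebra, so it has $\tilde O(1)$ bits. ∎

**Lemma 3.5.** *The anchors in one such simplex $\Delta$ can be divided into $\tilde O(1)$ buckets, in $\tilde O(1)$ time per anchor, with the following property. Suppose $\|x\|\le1$ and $x\cdot w\le\theta$ throughout $\Delta$. If a bucket contains an anchor $a$ with $x\cdot a\ge\theta-L$, then the logits of the anchors in that bucket differ by at most $1$.*

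*Proof.* Let $v_i$ be the vertices of $\Delta$, and let $\lambda_i(a)$ be the barycentric coordinates of $a$. Set $\lambda_*=1/((d+1)(L+N))$ and $\rho=1+1/(L+1)$. Put two anchors in the same bucket if $\lfloor\log_\rho(\lambda_i(a)+\lambda_*)\rfloor$ agrees for every $i$. This gives $O(L\log N)^{d+1}$ buckets.

Let $\sigma(w)=\theta-x\cdot w$. The assumptions imply $0\le\sigma(v_i)\le L+N$. Therefore
$$\sum_i(\lambda_i(a)+\lambda_*)\,\sigma(v_i)=\sigma(a)+\sigma_0,\qquad\text{where }\sigma_0=\lambda_*\sum_i\sigma(v_i)\in[0,1].$$
Within the bucket, the left side varies by a factor of at most $\rho$, and its minimum is at most $L+1$. So $\sigma$ varies by at most $(\rho-1)(L+1)=1$. ∎

We build a tree on a set of classes as follows. If there are at most $r$ classes, they become the leaf children of the root. Otherwise, we apply Lemmas 3.4 and 3.5 and recursively build one child for each nonempty bucket. The child remembers its simplex. Every node has $\tilde O(r)$ children, and every leaf has depth at most $h$. We write $C_v$ for the set of classes currently below a node $v$.

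**Lemma 3.6.** *We can maintain the classes in $O(\log n)$ such trees and move an anchor in amortized $\tilde O(r^{O(1)})$ time. A move removes one leaf and rebuilds some complete subtrees, replacing their internal nodes by new ones. No class is added to an existing node.*

*Given $x$, we can compute $\theta=\lceil\max_jx\cdot a_j\rceil$ and a list of* active *nodes in $\tilde O(rn^{1-1/k})$ time. Their sets $C_v$ are disjoint, and:*

1. *the values $x\cdot a_j$ differ by at most $1$ over the classes of an active node;*
2. *every class outside the active nodes has $x\cdot a_j<\theta-L+1$.*

*Proof.* To move an anchor, we delete its class and insert it again. Let $m_v$ be the number of classes on which $v$ was built. After a deletion, rebuild the highest ancestor $v$, if any, that has lost more than $m_v/r$ classes, and discard empty nodes. The deletions below $v$ pay for the rebuilding.

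For insertions, keep at most one tree of each rank $i\le\lceil\log_2n\rceil$. Initially all classes are in the tree of highest rank. Find the least $i$ such that the trees of rank at most $i$ together hold fewer than $2^i$ classes. Rebuild them, with the new class, as one tree of rank $i$. If $i\ge1$, at least $2^{i-1}$ classes rise in rank. A class rises $O(\log n)$ times per insertion of that class, which pays for the rebuilding.

Now fix an integer $\theta$ and let $H=\{w:x\cdot w>\theta\}$. Visit the roots, and recursively visit each internal child whose simplex meets $H$. If the bound of Lemma 3.4 is exceeded at a node $v$, then $H$ contains more than $m_v/r$ of its original anchors. It therefore contains a current anchor, and we stop. Otherwise, we visit $\tilde O(r^{h(1-1/k)})=\tilde O(n^{1-1/k})$ nodes, and every anchor in $H$ belongs to a leaf child of a visited node. In either case we learn whether $H$ contains an anchor. Binary search then finds $\theta=\lceil\max_jx\cdot a_j\rceil$.

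For this $\theta$, the unvisited children of visited nodes partition the classes. For each such child $v$, let $a_v$ be the anchor of any class in $C_v$. Declare $v$ active if $x\cdot a_v\ge\theta-L$. Each such $v$ is a leaf or has a simplex disjoint from $H$, so Lemma 3.5 gives both properties. ∎

**Step 2: Postponing the Writes.** Each class has a stored vector $\hat w_j$, which may be out of date. Each internal node is *open* or *closed*, and all ancestors of an open node are open. A leaf or closed node $v$ has a skeleton $S_v\subseteq C_v$ and signed masses $\mu^v_s$ for $s\in S_v$. The leaf $j$ has skeleton $\{j\}$ and mass $1$.

To *close* a node $u$ with no open children, let $U_u$ be the union of its children's skeletons. Take the *snapshot* $z_j=\hat w_j$ for $j\in U_u$, and apply Lemma 3.3 to obtain $S_u$ and $\alpha$. Set
$$\mu^u_s=\sum_{c\text{ child of }u}\ \sum_{j\in S_c}\mu^c_j\,\alpha_{js}.$$
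To *open* $u$, set $\hat w_j\leftarrow\sum_{s\in S_u}\alpha_{js}\hat w_s$ for all $j\in U_u$. Both procedures take $\tilde O(r)$ time. Stored vectors, exponentials and logarithms are computed to $g$ binary places.

A leaf or closed node is *exposed* if all its proper ancestors are open. A class is *awake* if it belongs to the skeleton of an exposed node. Thus a class falls asleep when a node $u$ closes and leaves it in $U_u\setminus S_u$. It wakes when $u$ next opens.

Each internal node $v$ also has a counter $q_v$, initially zero. Fix a constant $\kappa>0$ with $27e^{14}h\kappa\le1$. We initialize anchors and stored vectors to the input weights, build the tree, and close all nodes from the bottom up.

> **Algorithm 1: One memory operation.**
>
> 1. For $\mathrm{Add}(j,b)$, open the ancestors of $j$ from the top down, add $b$ to $\hat w_j$, report $\hat w_j$, and go to line 6.
> 2. Find $\theta$ and the active nodes by Lemma 3.6. Open their proper ancestors from the top down.
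> 3. Let $f(w)=e^{x\cdot w-\theta}(1,w,ww^\top)$. Compute $\sum_{v\text{ active}}\sum_{s\in S_v}\mu^v_sf(\hat w_s)$. Let $\ell$ be $\theta$ plus the logarithm of its first entry. For $\mathrm{Read}$, report $\ell$ and the other entries divided by the first, and go to line 6.
> 4. For each active internal node $v$, add to $q_v$ a *charge* between $\eta e^{x\cdot a_v-\ell}$ and twice that value. If now $q_v>\kappa$, *flush* $v$: open its entire subtree, reset $q_v$ to zero, and replace $v$ by its leaves in the active list.
> 5. Let $\varphi(w)=w+e^{x\cdot w-\ell}A(w)$. Set $\hat w_s\leftarrow\varphi(\hat w_s)$ for each active $v$ and each $s\in S_v$.
> 6. While an exposed leaf $j$ has $\|\hat w_j-a_j\|>1$, move its anchor to $\hat w_j$. Open each subtree entirely before rebuilding it. New nodes start open, with counter zero.
> 7. Close all open nodes from the bottom up.

**Step 3: Bounding the Error.** A closed node $u$ *receives* the map $\varphi$ if $u$ or one of its ancestors is active in line 5. Let $\Phi_u$ be the composition of the maps received since $u$ last closed.

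We can now define the state that the algorithm represents. If the parent of leaf $j$ is open, let $w_j=\hat w_j$. If its parent $u$ is closed, let $w_j=\Phi_u(z_j)$, where $z_j$ is the snapshot at $u$. So $w_j$ follows the writes, except for a jump whenever its parent opens.

Fix a closed node $u$. While it stays closed, its classes and their anchors do not change. Let $a$ be one of these anchors. Define
$$\nu(\xi)=\max\Big\{\frac{\|\xi\|}{N},\ \max_x\frac{|x\cdot\xi|}{6},\ \max_G\frac{\|G\xi\|}{11\eta}\Big\},$$
where $x$ and $G$ range over the operations since $u$ closed, including the current one, in which $u$ or an ancestor was active. Let $\Omega_u=\{\omega\in\mathbb C^d:\nu(\omega-a)\le2\}$, and let $\Omega_u^+$ consist of the points within distance $1$ of $\Omega_u$. Both sets are convex.

**Lemma 3.7.** *Suppose $\|w_j-a_j\|\le2$ for all $j$ at the start of every operation so far. Then:*

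1. *every point $z$ within distance $5$ of an anchor of $C_u$ has $\nu(z-a)\le1$;*
2. *any composition of consecutive maps received by $u$ moves each point of $\Omega_u$ by at most $1$;*
3. *the received maps have Lipschitz bounds on $\Omega_u^+$ that are at least $1$ and whose product is at most $e$.*

*Proof.* The promise on $A$ gives $\|A(a_j)\|\le3\eta$. If $\|z-a_j\|\le5$ with $j\in C_u$, then $\|G(z-a)\|\le5\eta+6\eta$. Lemma 3.6 gives $|x\cdot(z-a)|\le5+1$. Also $\|z-a\|\le N$. This proves the first claim.

Consider a received map, and let $c$ be the charge to its active node $v$. On $\Omega_u^+$ we have
$$|x\cdot(\omega-a_v)|\le12+1+1=14,\qquad\|A(\omega)\|\le3\eta+22\eta+\eta=26\eta.$$
The derivative of $\varphi(\omega)-\omega$ is $e^{x\cdot\omega-\ell}(A(\omega)x^\top+G)$. Hence both $\varphi(\omega)-\omega$ and its derivative have norm at most $27e^{14}c$ on $\Omega_u^+$.

Each charge went to $u$ or an ancestor, and there are at most $h$ such nodes. None was flushed or rebuilt since $u$ closed, because either event opens $u$. The charges therefore sum to at most $h\kappa$. By induction over the maps, an orbit starting in $\Omega_u$ moves by at most $27e^{14}h\kappa\le1$ and stays in $\Omega_u^+$. Finally, $\prod(1+27e^{14}c)\le e$. ∎

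Interpolation can amplify an error by a factor of $2K$. The next lemma shows that these factors accumulate only with the depth of the tree, and not with time.

**Lemma 3.8.** *There is $E=(KN)^{O(h)}2^{-g}$ such that, provided $E\le1$, the following hold throughout.*

1. *If the parent of $j$ is closed, then $\|w_j-a_j\|\le2$.*
2. *If $j$ is awake, then $\|\hat w_j-w_j\|\le E$. Each jump of $w_j$ has length at most $E$.*
3. *If $u$ is closed and $j\in U_u$, its snapshot satisfies $\|z_j-a_j\|\le3$ and $\|w_j-\Phi_u(z_j)\|\le eE$.*

*Proof.* Let $E_{-1}=0$ and $E_i=CKN(E_{i-1}+2^{-g})$ for a large constant $C$, and let $E=E_{h-1}$. We use induction on time, adding the following claim:

$(\ast)$ When a node $u$ of depth $i$ opens, $\|\hat w_j-\Phi_u(z_j)\|\le E_i$ for all $j\in U_u$.

All nodes are closed between operations, so claim 1 at earlier times lets us apply Lemma 3.7. When the parent of $j$ closes, line 6 guarantees $\|\hat w_j-a_j\|\le1$. Afterwards $w_j$ moves by at most $1$, which gives claim 1.

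When $u$ closes, the classes of $U_u$ are awake. Their snapshots are thus within $E$ of their vectors $w_j$, and within $3$ of their anchors. While $u$ stays closed, these $w_j$ move exactly by $\Phi_u$. The Lipschitz bound gives claim 3.

Next let $u$ be closed at depth $i$, and let $s\in S_u$ be awake. The history of $\hat w_s$ since $u$ closed consists of at most $2T\le N$ events of two kinds.

- The class is awake when $u$ receives a map. Then line 5 applies that map to $\hat w_s$, with rounding error $O(2^{-g})$.
- The class sleeps because a proper ancestor $u'$ is closed. During this time, $u$ and $u'$ receive the same maps. By $(\ast)$, opening $u'$ applies their composition to $\hat w_s$ with error at most $E_{i-1}$.

As long as the accumulated error is at most $1$, the stored vector stays within $5$ of its anchor, so Lemma 3.7 applies to it. The error of each event is then amplified by at most $e$. Consequently,
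$$\|\hat w_s-\Phi_u(z_s)\|\le eN\big(E_{i-1}+O(2^{-g})\big)\le E_i.\tag{1}$$

When $u$ opens, all of $S_u$ is awake. The function $\Phi_u$ is entire and has norm $O(N)$ on $\Omega_u$. By Lemma 3.3 and (1), the error after opening is at most
$$2KeN\big(E_{i-1}+O(2^{-g})\big)+O(KN2^{-g})\le E_i.$$
This proves $(\ast)$. Claim 2 follows by applying (1) and $(\ast)$ to the parent of $j$. ∎

**Lemma 3.9.** *For a suitable $g=O(\log N)$, every operation has accuracy $N^{-5}$.*

*Proof.* Perturbing all vectors by at most $t\le1$ changes each probability by a factor between $e^{-2t}$ and $e^{2t}$. It therefore changes the exact answers and the exact result of a write by $O(N^2t)$. Each $w_j$ jumps at most once per operation, so jumps contribute error $O(N^2E)$. This is the only error for $\mathrm{Add}$.

Consider line 3, and let $u$ be an internal node at or below an active node. On $\Omega_u^+$, the real part of $x\cdot\omega$ is at most $\theta+13$. Hence $f$ and its derivative have norm $O(N^2)$ there. Apply Lemma 3.3 to $f\circ\Phi_u$ and use claim 3 of Lemma 3.8. This gives
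$$\Big\|f(w_j)-\sum_{s\in S_u}\alpha_{js}f(w_s)\Big\|=O(KN^2E)\qquad\text{for }j\in U_u.\tag{2}$$

Let $R_u=\sum_{s\in S_u}\mu^u_sf(w_s)$. The absolute masses at any node $c$ sum to at most $(2K)^h|C_c|$. By (2) and the definition of the masses, $R_u$ is within $(KN)^{O(h)}2^{-g}$ of the sum of $R_c$ over its children. We sum these errors over at most $hn$ internal nodes. At the active nodes, we then replace $w_s$ by $\hat w_s$ using claim 2. It follows that line 3 computes the sum of $f(w_j)$ over all classes below active nodes with error $(KN)^{O(h)}2^{-g}$. Since $K\le(g+1)^d$, we can choose $g=O(\log N)$ so that this error and $E$ are both at most $N^{-15}$.

The remaining classes have logits at most $\theta-L+4$, so they contribute $O(nN^2e^{-L})=O(N^{-12})$. Also $Ze^{-\theta}\ge e^{-4}$. Thus $|\ell-\log Z|=O(N^{-12})$, and the reported moments have error $O(N^{-10})$.

In a write, each class below an active node moves by $\varphi$, up to rounding, and $e^{x\cdot w_j-\ell}=p_j(1+O(N^{-12}))$. Every other class stays in place, whereas the exact write would move it by $O(\eta e^{-L})$. The errors sum to at most $N^{-5}$. In particular, an operation moves each vector by at most $\eta+1$, so the anchors remain in $\Delta_0$. ∎

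It remains to count the work.

**Lemma 3.10.** *Initialization and $T$ operations take $\tilde O\big(r^{O(1)}(n+Tn^{1-1/k}+T\eta)\big)$ time, where the exponent of $r$ depends only on $d$.*

*Proof.* In one operation, the vectors $w_j$ move a total distance of at most $\eta+nN^{-5}\le2\eta$. An anchor moves only after its class has traveled more than $1$. There are therefore $O(\eta T)$ anchor moves.

Suppose $v$ is flushed. Each class $j$ now in $C_v$ has belonged to it since $v$ was created. In every write that charged $v$, we had $|x\cdot(w_j-a_v)|=O(1)$, so the charge was $O(\eta p_j)$. The charges since the last reset exceed $\kappa$. Hence
$$|C_v|=O\Big(\eta\sum_{\text{these writes}}\ \sum_{j\in C_v}p_j\Big).$$
The active nodes of a write have disjoint classes, and each charge contributes to at most one flush. So all flushed subtrees together have $O(\eta T)$ leaves.

Every opened node is an ancestor of an active node or of an added class, or lies in a flushed or rebuilt subtree. Opening it, checking its leaf children and closing it take $\tilde O(r)$ time. Lemma 3.6 now gives the bound. ∎

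Choosing $h$ so that $r^{O(1)}=O(n^\delta)$ proves Theorem 3.2.

## 4 Training Softmax and Attention Layers

*Proof of Theorem 1.3.* If $\eta>n$, use the standard algorithm. Otherwise, use a softmax memory with parameter $\max(\eta,1)$. On example $(x,y)$, the operations $\mathrm{Read}(x)$ and $\mathrm{Add}(y,0)$ provide the loss $\log Z-x\cdot w_y$ and the gradient. Then call $\mathrm{Write}$ with the constant map $A(w)=-\eta x$, followed by $\mathrm{Add}(y,\eta x)$. By Lemma 3.9 and the perturbation bound in its proof, the step has error $O(N^{-3})\le\varepsilon$. ∎

When the step is nonexpansive, we can compare directly with exact SGD.

**Corollary 4.1.** *Let $\eta\le4$. Within the same time bound, the represented weights and all answers can be kept within $\varepsilon$ of those of infinite-precision SGD on the same examples.*

*Proof.* The Hessian of the loss in $W$ is $(\mathrm{diag}(p)-pp^\top)\otimes xx^\top$. It is positive semidefinite, and Gershgorin's theorem bounds its norm by $\max_j2p_j(1-p_j)\le1/2$. The step is therefore nonexpansive in Frobenius norm. Per-step accuracy $\varepsilon'$ gives total error at most $T\sqrt n\,\varepsilon'$ in the weights. Take $\varepsilon'=\varepsilon/\mathrm{poly}(nBT)$. ∎

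Affine writes also cover an attention layer with learned keys and values $\mathbf k_j,\mathbf v_j\in\mathbb R^d$. Its output on $x$ is $o=\sum_jp_j\mathbf v_j$, where $p_j\propto e^{x\cdot\mathbf k_j}$. Given the gradient $b$ of the loss with respect to $o$, SGD sets
$$\mathbf k_j\leftarrow\mathbf k_j-\eta p_j\big(b\cdot(\mathbf v_j-o)\big)x,\qquad\mathbf v_j\leftarrow\mathbf v_j-\eta p_jb.$$

**Corollary 4.2.** *Let $d$ be constant, let $\|x\|,\|b\|\le1$, and suppose the values are promised to stay within norm $V\ge1$. After $\tilde O(n^{1+\delta})$ preprocessing, the forward pass, backward pass and update take amortized time $\tilde O(n^\delta(n^{1-1/d}+\eta V))$. The dependence on the size of the keys is polylogarithmic.*

*Proof.* Store $w_j=(\mathbf k_j,\mathbf v_j)\in\mathbb R^{2d}$ and use the input $(x,0)$. A read gives $o$. Its moments also give the gradient with respect to $x$, which is $\sum_jp_j(b\cdot(\mathbf v_j-o))\mathbf k_j$. The update is a write with $A(\mathbf k,\mathbf v)=-\eta\big((b\cdot(\mathbf v-o))x,\ b\big)$, which satisfies the promise with parameter $\max(1,4\eta V)$. Apply Theorem 3.2, or the standard algorithm if this parameter exceeds $n$. ∎

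## 5 Lower Bounds for Softmax Training

We first show that SGD in dimension three can run a simple program on many registers at once. The main difficulty is that the normalizer $Z$ couples all classes. We use an extra class to measure $Z$, as in [GHSXY26], and then use the same class to prescribe it. The notation of this section is independent of Section 3, and $n$ is sufficiently large.

Let $\eta=\lceil n^\gamma\rceil$. Let $\beta_0\le1/128$ be a constant power of two and let $\xi=n^{-C_1}$. We choose $\beta_0$ and $C_1\ge1$ later. Let $\Lambda=\Theta(\log n)$ be a power of two with $e^{-\Lambda/4}\le\xi$. Set
$$C_0=3/\beta_0^2,\qquad m=\min\Big\{n-1,\ \Big\lfloor\frac{\eta\beta_0^2}{8C_0\Lambda^2}\Big\rfloor\Big\}.$$

**Definition 5.1.** A *register machine* has constants $u_1,\dots,u_m\in[-4,4]$ with $O(\log n)$ bits, and registers initialized to $z_j=u_j$. The instruction $(\beta,\rho,\zeta,\tau)$ sets
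$$z_j\leftarrow z_j+\tau-E_j/\beta\quad\text{for all }j,\qquad\text{where }E_j=e^{\beta(z_j-\rho u_j-\zeta)},$$
and returns $\sum_jE_j$. It is *legal* if $(\beta,\rho)\in\{(\beta_0,0),(\beta_0,1),(\pm\Lambda,0)\}$ and all of $|\zeta|,|\tau|,E_1,\dots,E_m$ are at most $C_0$.

**Lemma 5.2.** *Any $\mathrm{poly}(n)$ legal instructions can be executed using an algorithm for $\mathsf{SGD}(n,3,\mathrm{poly}(n),\eta,1/\mathrm{poly}(n))$. Each instruction takes two SGD steps and $\tilde O(1)$ further time. It has error at most $\xi$ in each register and in the returned value. Only the reported losses are used.*

*Proof.* Let $T$ be the total number of steps. Let $P=\mathrm{poly}(n)$ be a power of two exceeding a large constant times $n\eta T\Lambda/\xi$. Set $S=P^6$, $B=S^3$ and $\varepsilon=S^{-2}$. Number the classes from $0$, and initialize
$$w_0=(0,0,S),\qquad w_j=(-Su_j,\ 2\Lambda u_j,\ 0)\quad(1\le j\le m),\qquad w_j=(-S^3,0,0)\quad(j>m).$$
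Every example has label $0$. Over the whole run, each class moves by at most $T(\eta+\varepsilon)\le P$. Let $o$ be the sum of the parameters $\tau$ used so far, so that $|\Lambda o|\le P$. We define the registers by $z_j=o+w_{j,2}/(2\Lambda)$.

Class $0$ moves by $\eta(1-p_0)x$ in each step, and the reported loss determines $p_0$ to within $O(\varepsilon)$. We can therefore track $w_0$ to within $O(P\varepsilon)$.

For an instruction $(\beta,\rho,\zeta,\tau)$, take $x_2=\beta/(2\Lambda)$. Take $x_1=\beta/S$ if $\rho=1$, and $x_1=S^{-2}$ otherwise. For any prescribed $\lambda$ with $|\lambda|=O(P)$, we can choose a multiple $x_3$ of $S^{-2}$ such that $x\cdot w_0=\lambda\pm O(1/S)$. It satisfies $|x_3|=O(P/S)$, so $\|x\|\le1$. The classes $1\le j\le m$ then have logits
$$x\cdot w_j=\beta(z_j-o-\rho u_j)\pm O(P^2/S).$$
The classes $j>m$ have logits below $-S/2$, and their contribution is smaller than every error term below. Define
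$$\lambda^*=\beta(\zeta-o)+\log\frac{\eta\beta^2}{4\Lambda^2},\qquad\pi_j=\frac{4\Lambda^2}{\eta\beta^2}E_j,\qquad\Pi=\sum_{j=1}^m\pi_j.$$
Then $|\lambda^*|=O(P)$ and $e^{x\cdot w_j}=e^{\lambda^*}\pi_j(1\pm O(P^{-4}))$. Legality and the choice of $m$ give $\Pi\le1/2$.

The first step measures $\Pi$. Use $\lambda=\lambda^*+\log S$, and let $\ell$ be the reported loss. Then
$$\hat\Pi:=S(e^\ell-1)=\Pi\pm O(P^{-4}),$$
which gives $\sum_jE_j$ to within $O(\eta P^{-4})\le\xi$. This step moves each register class by $O(\eta/S)$, so it changes each $\pi_j$ by a factor $1\pm O(P^{-5})$.

The second step uses $\lambda=\lambda^*+\log(1-\hat\Pi)$. Now $Z=e^{\lambda^*}(1\pm O(P^{-4}))$, and therefore $p_j=\pi_j(1\pm O(P^{-4}))$. Register $j$ changes by
$$-\frac{\eta\beta}{4\Lambda^2}\,p_j\pm\varepsilon=-\frac{E_j}{\beta}\pm O(P^{-4}).$$
Adding $\tau$ to $o$ completes the instruction. ∎

### 5.1 Lower Bound for Large Learning Rates

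**Theorem 5.3 (Formal Theorem 1.4).** *Assume $\mathsf{SETH}$. Fix $\gamma>0$, $\delta\in(0,1)$ and $c\ge1$, and let $\eta=\lceil n^\gamma\rceil$. There is a constant $C$ such that no algorithm solves $\mathsf{SGD}(n,3,n^C,\eta,n^{-C})$ for all $T\le n^C$ in total time*
$$O\big(n^c+T\min(\eta,n)^{1-\delta}\big).$$
*This also holds for randomized algorithms that succeed with probability $2/3$ against adaptively chosen examples.*

Padding with zeros extends the theorem to every constant $d\ge3$.

*Proof.* We store $m$ Boolean vectors of dimension $D=O(\log n)$ in the register machine. We will test whether any of them is orthogonal to a query vector using $O(\log^2n)$ instructions. The test uses three subroutines.

**Folding.** Let
$$f_1(z)=z-\frac{e^{\beta_0z}-1}{\beta_0},\qquad f_2(z)=z-6-\Big(1+\frac2{\beta_0}\Big)\frac{e^{\beta_0z}-1}{\beta_0}.$$
Each is one instruction with $(\beta,\rho)=(\beta_0,0)$, and is legal when all $|z_j|\le40$. For $|z|\le6$, Taylor expansion gives $f_1(z)=-\beta_0z^2/2+O(\beta_0^2)$ and $f_2(z)=-6-2z/\beta_0+O(z^2)$. We fix $\beta_0$ so small that $F=f_2\circ f_1$ satisfies
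$$|F(z)-(z^2-6)|\le0.05\qquad\text{for }|z|\le6.$$
On this interval, $F$ has a constant Lipschitz bound, and the machine applies it with error $O(\xi)$.

**Capping.** Suppose all registers lie in $[-25,25]$, and let $\theta\in\{0,5\}$. Execute $(\Lambda,0,\zeta,0)$ for $\zeta=25,\ 25-\frac1{2\Lambda},\ \dots,\ \theta$.

The map $z\mapsto z-e^{\Lambda(z-\zeta)}/\Lambda$ is increasing on $(-\infty,\zeta]$ and sends $\zeta$ to $\zeta-1/\Lambda$. Since $\xi\le1/(2\Lambda)$, all registers are at most $\zeta$ before each instruction, so the instruction is legal. It moves a register by at most $1/\Lambda+\xi$. If the register is at most $\theta-1/4$, it moves by at most $2\xi$. There are $O(\Lambda)$ instructions, so:

- a register that starts at or below $\theta-1/2$ changes by $O(\Lambda\xi)$;
- every other register ends in $[\theta-0.6,\theta]$.

The mirror image, with $\beta=-\Lambda$, gives a *floor*. It changes registers at or above $-4.5$ by $O(\Lambda\xi)$ and sends the others into $[-5,-4.4]$.

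**Reloading.** The instruction $(\beta_0,1,0,1/\beta_0)$ replaces $z_j-u_j$ by $f_1(z_j-u_j)$. For $|t|\le40$, we have $|f_1(t)|\le\beta_0t^2\le|t|/2$. Starting from registers in $[-25,25]$, $O(\log n)$ legal repetitions therefore give $|z_j-u_j|\le3\xi$.

**Encoding the Vectors.** By appending a coordinate, assume that every stored vector and every query ends in $0$. Let $I_0=[-3.5,-1.5]$ and $I_1=[1.5,3.5]$. Since $F(\pm1.5)\le-3.7$ and $F(\pm3.5)\ge6.2$, the image of each interval under $F$ contains $[-3.5,3.5]$.

For a stored vector $a\in\{0,1\}^D$, set $y_{D+1}=0$. For $i=D,\dots,1$, use bisection to find $y_i\in I_{a_i}$ with $|F(y_i)-y_{i+1}|\le\xi$. The constant $u_j$ for this vector is $y_1$.

**Answering a Query.** Given $b\in\{0,1\}^D$, reload the registers. Then perform rounds $i=1,\dots,D$. In round $i$, cap at $5$ if $b_i=0$ and at $0$ if $b_i=1$, apply the floor, and fold.

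Consider the register of a stored vector $a$, and suppose it is within $0.1$ of $y_i$ before round $i$. If $a_ib_i=0$, the cap and floor change it by $O(\Lambda\xi)$, and the fold brings it close to $y_{i+1}$. Its error is multiplied by at most a constant and increased by $O(\Lambda\xi)$. Through any initial sequence of such rounds, the error is therefore at most $2^{O(D)}\Lambda\xi$. We choose $C_1$ so that this is $o(1/\Lambda)$. In particular, if $a\cdot b=0$, the register ends with absolute value $o(1/\Lambda)$.

Otherwise, consider the first round with $a_ib_i=1$. The cap sends the register into $[-0.6,0]$, and the fold then sends it into $[-6.1,-5.5]$. We claim that from then on it lies in $[-6.1,-5.5]\cup[13,20]$ after each round. If it lies in $[13,20]$ and the cap is at $0$, it returns to $[-6.1,-5.5]$ in the same way. In every other case, the cap and floor leave its absolute value in $[4.39,5.01]$, and the fold sends it into $[13,20]$. Since $b_D=0$, the register ends in $[13,20]$. This analysis also shows that all registers stay in the ranges required by the subroutines.

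Finally, execute $(-\Lambda,0,0,0)$. Here $E_j=e^{-\Lambda z_j}$ is $1\pm o(1)$ for an orthogonal vector and at most $e^{-13\Lambda}=o(1/n)$ for any other. The instruction is legal, and its returned value exceeds $1/2$ exactly when some stored vector is orthogonal to $b$. The registers remain in $[-25,25]$, ready for the next query.

**Solving Orthogonal Vectors.** Take an $\mathsf{OV}$ instance with $M$ vectors per set in dimension $c'\log M$. Let $n=\lceil M^{1/(2c)}\rceil$ and $\bar\eta=\min(\eta,n)$, so that $m=\Omega(\bar\eta/\log^2n)$. Split the first set into groups of $m$ vectors, repeating vectors to fill the last group. For each group, run the machine on all $M$ vectors of the second set. A run has $T=O(M\log^2n)=\mathrm{poly}(n)$ steps. For a randomized algorithm, repeat each run $O(\log M)$ times and take the majority answer.

An algorithm with the stated running time would solve the instance in time
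$$\tilde O\Big(\frac M{\bar\eta}\big(n^c+M\bar\eta^{1-\delta}\big)\Big)=\tilde O\big(M^{3/2}+M^{2-\delta\min(\gamma,1)/(2c)}\big).$$
The saving in the exponent does not depend on $c'$. Choose $c'$ from Theorem 2.3 for half this saving. Then choose $C$ so that $n^C$ bounds the resulting $B$, $T$ and $1/\varepsilon$. This gives a contradiction. ∎

### 5.2 Lower Bound for Growing Dimension

When the dimension grows, even evaluation is hard, and this carries over to every learning rate. We adapt the reduction of [GHSXY26].

**Theorem 5.4.** *Assume $\mathsf{SETH}$. For each $\delta>0$ there is a constant $C$ such that, for $d=C^{\log^*n}$ and any $0\le\eta\le\mathrm{poly}(n)$, no algorithm performs $n$ steps of $\mathsf{SGD}(n,d,\mathrm{poly}(n),\eta,1)$ in total time $O(n^{2-\delta})$.*

*Proof.* Let $a_1,\dots,a_n$ and $b_1,\dots,b_n$ be a $\mathsf{Max\text{-}IP}$ instance, and let $R=\mathrm{poly}(n)$ be a power of two bounding their norms. Set $\Gamma=\lceil10n(\eta+1)\rceil$ and $w_j=\Gamma Ra_j$. Present the examples $(b_t/R,\,1)$ for $t=1,\dots,n$. No class moves by more than $n(\eta+1)$, so the $t$-th reported loss is within $2n(\eta+1)+\log n+1<\Gamma/2$ of
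$$\Gamma\Big(\max_ja_j\cdot b_t-a_1\cdot b_t\Big).$$
Rounding recovers every maximum, and Theorem 2.3 applies. ∎

The reduction preserves the dimension, so hardness of $\mathsf{Max\text{-}IP}$ in smaller growing dimensions transfers in the same way. See [HC26, Section 3.2] for such results.

## 6 Conclusion

For $d=3$, our bounds determine the exponent of softmax training at every polynomial learning rate under $\mathsf{SETH}$. For $d\ge4$, they match when $\eta\ge n^{1-1/\lfloor d/2\rfloor}$. For smaller learning rates, can additional space bring training down to the batch evaluation cost of [HC26]? Our lower bound chooses its examples adaptively and uses a third coordinate to control the normalizer. We do not know whether it holds for a fixed sequence of examples, or in dimension two. Finally, optimizers with momentum or adaptive step sizes keep moving a class after its probability becomes negligible, and their complexity remains open.
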